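\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\tW}{\tilde W}
\newcommand{\e}{\emptyset}

\begin{document}
\title{Why Are Generalized Cut-Set Bounds on Extended Networks Tight for the Symmetric Injective Deterministic Interference Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kiamari and Avestimehr showed that the generalized cut-set (GCS) bound, applied to networks of replicated users, gives a tight converse for the injective deterministic interference channel (DIC) with two users, and with three users in the symmetric case. Their proof designs and analyzes a separate network for each bound, 28 of them for three users. We replace these designs by one rule, which builds the network directly from the desired inequality and is justified by counting replicas. The proof is self-contained and applies to the symmetric injective DIC with finite alphabets and any number of users.
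\end{abstract}

\section{Introduction}\label{sec:intro}
The cut-set bound \cite{cover} can be written down for any memoryless network, but it is seldom tight when several messages have different destinations. The two-user deterministic interference channel (DIC) of El Gamal and Costa \cite{egc} already requires other arguments. So does its symmetric three-user version, whose capacity region Gou and Jafar \cite{gj} described by 28 inequalities and their permutations.

Stronger bounds of a general form include the network sharing bound of \cite{gns} and the generalized cut-set (GCS) bound of Shomorony and Avestimehr \cite{gcs}. Kiamari and Avestimehr \cite{ka15} applied the latter to \emph{extended networks}, in which several replicas of each user run that user's code. Their main result is that this recovers all the inequalities of \cite{egc} and \cite{gj}. Up to symmetry, each inequality receives its own network, cuts and entropy calculation. Replication was developed independently, for MIMO networks, by Yuan, Sun and Jafar \cite{ysj}.

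Kiamari and Avestimehr later found the capacity region of the symmetric injective DIC with $K$ users \cite{ka17}. They showed that it is described by the inequalities satisfying a counting condition, which we call \emph{balance}. Their converse there, like those of \cite{egc,gj}, bounds mutual informations directly \cite[Remark~5]{ka17}. It shows that the inequalities are valid, but not that they come from cuts. For that statement, the case analysis of \cite{ka15} is the only proof we know.

In this paper, we show that a balanced inequality can be read as instructions for building its own extended network. Each entropy term creates some replicas and passes the cut over one replica. Balance says that, for each user, as many replicas are created as are passed. The instructions can therefore be repeated indefinitely from a fixed initial stock, whose cost vanishes in the limit. This is the familiar fact that a transition invariant of a Petri net can be fired from a large enough marking \cite{murata}. The notions of extended network and balance are due to \cite{ka15} and \cite{ka17}; our contribution is the construction joining them. It removes the case analysis and extends the result of \cite{ka15} to the symmetric injective DIC with any number of users.

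Section~\ref{sec:model} gives the model, and Section~\ref{sec:gcs} recalls the GCS bound. Section~\ref{sec:conv} proves the main theorem and specializes it to two users. Section~\ref{sec:three} matches it with the three-user bounds. The Appendix contains a short proof of achievability, so that no earlier capacity theorem is needed.

\section{System Model of the DIC}\label{sec:model}
There are $K\ge2$ users, indexed by $[K]=\{1,\dots,K\}$, and all alphabets are finite. User $i$ has input $X_i$, interference signal $V_i$ and output $Y_i$, where
\begin{equation}\label{eq:model}
V_i=g_i(X_i),\qquad Y_i=f_i(X_i,V_{[K]\setminus\{i\}}).
\end{equation}
The channel is \emph{injective}: there are functions $h_i$ with
\begin{equation}\label{eq:inj}
V_{[K]\setminus\{i\}}=h_i(X_i,Y_i).
\end{equation}
It is called \emph{symmetric} because the same $V_i$ reaches all unintended destinations. The functions may differ between users. The two channels of \cite{ka15} are the cases $K=2$ and $K=3$.

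In a code of length $n$, source $i$ encodes a message $W_i$ into $X_i^n=(X_i[1],\dots,X_i[n])$, and destination $i$ estimates $W_i$ from $Y_i^n$. The messages are independent, and $W_i$ is uniform on $\lceil2^{nR_i}\rceil$ values. The capacity region $C$ is the closure of the set of $R\in\mathbb R_+^K$ for which the error probability can be made to vanish as $n\to\infty$.

Throughout, $p$ denotes a distribution $p(q)\prod_i p(x_i|q)$ with a finite time-sharing variable $Q$. A \emph{term} is a pair $(i,A)$ with $i\in[K]$ and $A\subseteq[K]$. Its value at $p$ is
\begin{equation}
H_i(A)=H(Y_i\mid V_{[K]\setminus A},Q).
\end{equation}
A list of terms $(i_1,A_1),\dots,(i_L,A_L)$, with repetitions allowed, is \emph{balanced} if, for every $m\in[K]$,
\begin{equation}\label{eq:bal}
|\{t:i_t=m\}|=|\{t:m\in A_t\}|.
\end{equation}
Writing $a_m$ for this common number, we associate with the list the \emph{balanced bound}
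\begin{equation}\label{eq:bound}
\sum_{m=1}^K a_mR_m\le\sum_{t=1}^L H_{i_t}(A_t).
\end{equation}
Thus $a_m$ counts both the entropies of $Y_m$ and the entropies not conditioned on $V_m$. All the bounds derived in \cite{ka15} have this form. They are displayed there without $Q$, which appears instead as an average over time in the derivations.

\begin{theorem}[{cf.\ \cite[Theorem~1]{ka17}}]\label{th:ach}
If $R\in\mathbb R_+^K$ satisfies every balanced bound at some fixed $p$, then $R\in C$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The corresponding achievability results are quoted from the literature in \cite{ka15}. The task of that paper, and ours, is to obtain the matching outer bounds from cuts.

\section{Overview of the GCS Bound}\label{sec:gcs}
Consider a deterministic network with finite alphabets, node set $\mathcal V$ and source--destination pairs $(s_u,d_u)$, $u\in[N]$.

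\begin{theorem}[{\cite[Theorem~1]{gcs}}]\label{th:gcs}
For each achievable rate tuple there is a joint distribution of the inputs under which the sum rate is at most
\begin{equation}\label{eq:gcs}
\sum_{j=1}^{\ell}H(Y_{\Omega_j^c}\mid X_{\Omega_j^c},Y_{\Omega_{j-1}^c})
\end{equation}
whenever $\mathcal V=\Omega_0\supseteq\dots\supseteq\Omega_{\ell+1}=\emptyset$ and $d_u\in\Omega_j\Leftrightarrow s_u\in\Omega_{j+1}$ for all $u$ and $0\le j\le\ell$.
\end{theorem}

Our networks have no relays, and we always use the cuts that pass over one pair at a time:
\[
\Omega_j=\{s_u:u\ge j\}\cup\{d_u:u>j\},\qquad j\in[N].
\]
The $j$th summand of \eqref{eq:gcs} is then the entropy of the $j$th output given the inputs and outputs of pairs $1,\dots,j-1$. As in \cite{ka15}, we evaluate it at the distribution induced by a replicated code, keeping the time index. Lemma~\ref{lem:valid} proves the bound directly in this form.

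\section{Converse for the DIC}\label{sec:conv}
\begin{definition}[\cite{ka15}]
An \emph{extended network} consists of source--destination pairs numbered $1,\dots,N$, called \emph{replicas}, with independent messages. Replica $u$ is a copy of a user $\tau(u)\in[K]$ and uses the functions $f_{\tau(u)}$ and $g_{\tau(u)}$. For each $m\ne\tau(u)$, it \emph{hears} exactly one replica of user $m$, whose interference signal takes the place of $V_m$ in \eqref{eq:model}.
\end{definition}

We mark the signals of replicas with tildes. Given $p$, let the inputs $\tX_u$ be conditionally independent given $Q$, with laws $p(x_{\tau(u)}|q)$. The \emph{GCS bound of the extended network} is
\begin{equation}\label{eq:ext}
\sum_{u=1}^N R_{\tau(u)}\le\sum_{u=1}^N H(\tY_u\mid\tX_{<u},\tY_{<u},Q).
\end{equation}
Let $G(p)$ be the set of $R\in\mathbb R_+^K$ that satisfy \eqref{eq:ext} for every extended network.

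\begin{lemma}\label{lem:valid}
$C$ is contained in the closure of $\bigcup_pG(p)$.
\end{lemma}
\begin{proof}
Fix a code of length $n$ and put $r_i=I(W_i;Y_i^n)/n$. Let $Q$ be uniform on $[n]$, and let $p(x_i|q)$ be the law of $X_i[q]$. In any extended network, let each replica use the encoder of its user. Then $Z_u=(\tW_u,\tY_u^n)$ has the law of $(W_{\tau(u)},Y_{\tau(u)}^n)$. The messages are independent and determine all outputs, so
\begin{align*}
\sum_uH(\tW_u)&=H(Z_1,\dots,Z_N)\\
&\le\sum_u\big[H(\tY_u^n\mid Z_{<u})+H(\tW_u\mid\tY_u^n)\big].
\end{align*}
Since $Z_{<u}$ determines $\tX_{<u}^n$ and $\tY_{<u}^n$, this gives
\[
n\sum_u r_{\tau(u)}\le\sum_u\sum_{q=1}^nH\big(\tY_u[q]\mid\tX_{<u}[q],\tY_{<u}[q]\big).
\]
Dividing by $n$ yields \eqref{eq:ext} for $r$. As $p$ does not depend on the network, $r\in G(p)$. Along a sequence of codes achieving $R$, Fano's inequality gives $r\to R$.
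\end{proof}

We can now state the main theorem. Let $\nu=\max_i\log_2|\mathcal Y_i|$, where $\mathcal Y_i$ is the alphabet of $Y_i$.

\begin{theorem}\label{th:main}
Consider the symmetric injective DIC \eqref{eq:model}--\eqref{eq:inj} with $K\ge2$ users and finite alphabets.
\begin{enumerate}
\item[(a)] For every balanced list of $L$ terms and every integer $k\ge1$, there is an extended network whose GCS bound implies, at every $p$,
\begin{equation}\label{eq:k}
\sum_{m}(ka_m+KL)R_m\le k\sum_{t}H_{i_t}(A_t)+K^2L\nu.
\end{equation}
Hence every $R\in G(p)$ satisfies every balanced bound at $p$.
\item[(b)] The GCS bounds of extended networks are tight: $C$ is the closure of $\bigcup_pG(p)$.
\end{enumerate}
\end{theorem}

\subsection{Deriving All Balanced Bounds}\label{sec:rule}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Starting with no replicas, we build the network and its numbering together. A replica is \emph{waiting} if it has been created but not yet numbered. To \emph{execute} a term $(i,A)$, do the following.
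\begin{enumerate}
\item For each $m\in A$, create a new replica of user $m$. For each $m\notin A$, select an existing replica of user $m$; if $m=i$, it must be a waiting one.
\item Among these $K$ replicas, give the replica of user $i$ the next number $u$, and let it hear the other $K-1$.
\end{enumerate}

Each selected replica was created in an earlier execution, say the one that assigned the number $v<u$. It is therefore either replica $v$ or one that $v$ hears. By \eqref{eq:model} or \eqref{eq:inj}, its interference signal is a function of $(\tX_v,\tY_v)$. Thus $(\tX_{<u},\tY_{<u})$ determines the interference signals of all the selected replicas. The inputs of the $K$ replicas in step~1, together with $Q$, have law $p$. Hence
\begin{equation}\label{eq:cost}
H(\tY_u\mid\tX_{<u},\tY_{<u},Q)\le H_i(A).
\end{equation}

Executing $(i,A)$ changes the number of waiting replicas of user $m$ by
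\begin{equation}\label{eq:change}
\mathbf 1\{m\in A\}-\mathbf 1\{m=i\}.
\end{equation}
We use the following schedule.

\emph{Start.} For each $i$, execute $(i,[K])$ a total of $L$ times. This needs no existing replicas, and leaves $(K-1)L\ge L$ waiting replicas of each user.

\emph{Repeat.} Execute the given list $k$ times. The first pass is possible because each of its $L$ executions lowers each count by at most one. By \eqref{eq:bal} and \eqref{eq:change}, a pass restores all the counts, so every later pass is possible too.

\emph{Finish.} For each $i$, execute $(i,\emptyset)$ a total of $(K-1)L$ times. No replica is left waiting.

Every replica has now been numbered and connected exactly once, so we have an extended network. It has $KL+ka_m$ replicas of user $m$. The start and finish comprise $K^2L$ executions, each contributing at most $\nu$ to the right side of \eqref{eq:ext}. Applying \eqref{eq:cost} to the other executions gives \eqref{eq:k}. Dividing by $k$ and letting $k\to\infty$ gives \eqref{eq:bound}, which proves (a).

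By (a) and Theorem~\ref{th:ach}, each $G(p)$ lies in the closed set $C$. Together with Lemma~\ref{lem:valid}, this proves (b).
\end{proof}

\subsection{The Two-User Bounds}\label{sec:two}
The proof is complete, and the rest of the main text only identifies the individual bounds of \cite{ka15} as instances of it. Abbreviate $(i,A)$ to $i_A$, so that $1_{12}$ means $(1,\{1,2\})$. With $Q$ suppressed, the seven bounds for $K=2$ are the following and their images under exchange of the users:
\begin{subequations}
\begin{align}
R_1&\le H(Y_1|V_2),\label{eq:2a}\\
R_1+R_2&\le H(Y_1|V_1)+H(Y_2|V_2),\label{eq:2b}\\
R_1+R_2&\le H(Y_1)+H(Y_2|V_1V_2),\label{eq:2c}\\
2R_1+R_2&\le H(Y_1)+H(Y_2|V_2)+H(Y_1|V_1V_2).\label{eq:2d}
\end{align}
\end{subequations}
Their lists are $(1_1)$, $(1_2,2_1)$, $(1_{12},2_\e)$ and $(1_{12},2_1,1_\e)$, all balanced. For \eqref{eq:2a}, always selecting the same replica of user~2 produces a star. For \eqref{eq:2b}, always selecting the newest waiting replica produces a chain. Apart from the start and finish, these are the networks used in \cite{ka15}.

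Some bounds need no limit. If a balanced list can be executed once from the empty network, it leaves no replica waiting. Then \eqref{eq:cost} gives \eqref{eq:bound} from a single network with $a_m$ replicas of user $m$. This is the case for \eqref{eq:2c} and \eqref{eq:2d}.

\section{Application to the Symmetric Three-User DIC}\label{sec:three}
Table~\ref{tab} transcribes the 28 three-user bounds, numbered as in \cite{ka15}. In each list, every digit occurs as often in the subscripts as on the main line. This is condition \eqref{eq:bal}, as observed in \cite[Remark~4]{ka17}. Theorem~\ref{th:main}(a) therefore derives all 28 bounds and their permutations.

The starred lists can be executed from the empty network in the printed order. They are exactly the three-user bounds that \cite{ka15} obtains without a limit, so the rule recovers that feature as well. For example, along list (46) the numbers of waiting replicas of users $1,2,3$ are $(0,1,1)$, $(1,2,0)$, $(2,1,0)$ and $(3,0,0)$, after which the three terms $1_\e$ clear the rest. The resulting network of seven replicas gives
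\begin{align*}
4R_1+2R_2+R_3\le{}&H(Y_1)+H(Y_3|V_3)+2H(Y_2|V_2V_3)\\
&+3H(Y_1|V_1V_2V_3).
\end{align*}

\begin{table}[t]
\caption{Bounds (19)--(46) of \cite{ka15} as balanced lists}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{ll|ll}
\hline
(19)&$1_1$&(33)$^*$&$2_{123}\,3_1\,1_\e\,1_\e$\\
(20)&$1_\e\,2_{12}$&(34)&$1_\e\,1_\e\,2_{13}\,3_{12}$\\
(21)&$1_2\,2_1$&(35)$^*$&$1_{123}\,2_1\,3_1\,1_\e\,1_\e$\\
(22)&$1_{12}\,1_\e\,2_1$&(36)&$1_\e\,1_\e\,1_{13}\,2_1\,3_{12}$\\
(23)&$1_{23}\,2_1\,3_\e$&(37)$^*$&$1_{123}\,3_1\,1_2\,2_\e\,2_\e$\\
(24)&$1_2\,2_3\,3_1$&(38)$^*$&$1_{123}\,3_2\,2_1\,1_\e\,2_\e$\\
(25)&$1_\e\,2_{23}\,3_1$&(39)$^*$&$1_{123}\,3_{12}\,1_\e\,2_\e\,2_\e$\\
(26)$^*$&$3_{123}\,1_\e\,2_\e$&(40)&$1_{23}\,1_\e\,2_\e\,2_1\,3_{12}$\\
(27)$^*$&$1_{123}\,2_1\,3_\e\,1_\e$&(41)&$1_2\,1_2\,2_\e\,2_{13}\,3_1$\\
(28)&$1_{23}\,1_\e\,2_1\,3_1$&(42)$^*$&$1_{123}\,3_{12}\,2_1\,1_\e\,1_\e\,2_\e$\\
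(29)&$1_2\,1_{13}\,2_\e\,3_1$&(43)$^*$&$1_{123}\,3_2\,2_1\,2_1\,1_\e\,1_\e$\\
(30)&$1_\e\,1_{12}\,2_3\,3_1$&(44)&$1_\e\,1_\e\,1_{23}\,2_1\,2_1\,3_{12}$\\
(31)&$1_\e\,1_{12}\,2_{13}\,3_\e$&(45)$^*$&$2_{123}\,3_{12}\,2_1\,1_\e\,1_\e\,1_\e$\\
(32)&$1_\e\,1_3\,2_1\,3_{12}$&(46)$^*$&$1_{123}\,3_{12}\,2_1\,2_1\,1_\e\,1_\e\,1_\e$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
One construction turns every balanced bound into a limit of GCS bounds on extended networks. This proves the two-user and three-user results of \cite{ka15} together, and gives the same conclusion for every symmetric injective DIC with finite alphabets. The argument relies on each source causing the same recoverable interference at all unintended destinations. It does not address DICs without that property.

\appendix[Proof of Theorem~\ref{th:ach}]
We use Han--Kobayashi superposition coding \cite{hk} with $V_i$ as the common layer, as in \cite{egc,gj,ka17}. We assign the common index by random binning instead of splitting the message. Its rate then need not be below $R_i$, and one application of Farkas' lemma replaces the projection and redundancy analysis of \cite{ka17}.

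\smallskip
\noindent\textbf{Choice of the common rates.}
We claim that some $\rho\in\mathbb R_+^K$ satisfies
\begin{equation}\label{eq:rho}
\sum_{m\in A}\rho_m-\rho_i\le H_i(A)-R_i\quad\text{for all }(i,A).
\end{equation}
Farkas' lemma \cite[Ch.~7]{schrijver} states that a finite system $B\rho\le b$ has a real solution if and only if $\lambda^{\mathsf T}b\ge0$ for all $\lambda\ge0$ with $\lambda^{\mathsf T}B=0$. When $B$ is an integer matrix, this cone of vectors $\lambda$ is generated by its integer points. For \eqref{eq:rho}, such an integer point gives the multiplicities of the terms in a balanced list, and $\lambda^{\mathsf T}b\ge0$ is its bound \eqref{eq:bound}. So a real solution $\rho$ exists.

Its positive part $\rho^+$ is also a solution. Indeed, with $A'=\{m\in A:\rho_m>0\}$,
\[
\sum_{m\in A}\rho_m^+-\rho_i^+\le\sum_{m\in A'}\rho_m-\rho_i\le H_i(A')-R_i,
\]
and $H_i(A')\le H_i(A)$ because conditioning reduces entropy. This proves the claim.

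\smallskip
\noindent\textbf{Code.}
Fix $\delta>0$. Give user $m$ a set of $\lceil2^{n(R_m-2\delta)}\rceil$ messages, and put $M_m=\lceil2^{n\rho_m}\rceil\le2\cdot2^{n\rho_m}$. Draw $Q^n$ i.i.d.\ from $p(q)$. Given $Q^n$, independently draw words $v_m^n(c)$, $c\in[M_m]$, letter by letter from $p(v_m|q)$. Give each message $w$ of user $m$ an independent uniform label $c_m(w)\in[M_m]$. Then independently draw its codeword $x_m^n(w)$ letter by letter from $p(x_m|v_m,q)$, along $v_m^n(c_m(w))$ and $Q^n$.

A \emph{candidate} at destination $i$ is a tuple $(w,c_1,\dots,c_K)$, where $w$ is a message of user $i$, $c_m\in[M_m]$ and $c_i=c_i(w)$. Its \emph{output} is obtained by applying $f_i$ letterwise to $x_i^n(w)$ and the words $v_m^n(c_m)$, $m\ne i$. The decoder returns the message of any candidate whose output is $Y_i^n$. The transmitted message and labels form one such candidate.

\smallskip
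\noindent\textbf{Error probability.}
Consider a candidate with a wrong message $w$. Its \emph{pattern} is the set $A$ of indices $m$ for which $c_m$ differs from the transmitted label. At most $2^{n(R_i-2\delta)}\prod_{m\in A}M_m$ tuples have a wrong message and pattern $A$, and each satisfies $c_i=c_i(w)$ with probability $1/M_i$. By \eqref{eq:rho}, the expected number of such candidates is at most
\begin{equation}\label{eq:count}
2^K\,2^{n(H_i(A)-2\delta)}.
\end{equation}

Now condition on $Q^n$, all labels, and the transmitted messages and codewords. For a candidate as above, the words $v_m^n(c_m)$ with $m\notin A$ equal the transmitted $V_m^n$. The words with $m\in A$, and the codeword $x_i^n(w)$, are fresh draws from the laws specified in the code. Its output therefore equals $Y_i^n$ with conditional probability
\[
\pi_{i,A}=\prod_{j=1}^n p\big(Y_i[j]\mid V_{[K]\setminus A}[j],Q[j]\big).
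\]
Over the random code, the tuples $(Q[j],X_1[j],\dots,X_K[j])$ are i.i.d.\ with law $p$. By the law of large numbers, the event
\[
E=\big\{\pi_{i,A}\le2^{-n(H_i(A)-\delta)}\text{ for all }(i,A)\big\}
\]
has probability tending to one. A union bound, using \eqref{eq:count} for each of the $K2^K$ pairs $(i,A)$, shows that the average error probability is at most
\[
\Pr(E^c)+K4^K2^{-n\delta}\longrightarrow0.
\]
Some sequence of deterministic codes therefore achieves the rates $\max\{R_m-2\delta,0\}$. Letting $\delta\to0$ gives $R\in C$.\hfill$\square$

\end{document}
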